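# Structure and complexity of mixed-integer convex representable sets of lattice points

Claude

*Autonomous unpublished manuscript*

Lubin, Zadik and Vielma (2017) proved that a set of natural numbers with a rational mixed-integer convex programming (MICP) formulation is eventually periodic. We extend this theorem to $\mathbb Z^n$ and study what remains of it without rationality. Every rational MICP representable subset of $\mathbb Z^n$ is a finite union of pieces, each of which contains almost all points of a lattice coset that lie in its convex hull. This classifies such sets up to relative density zero. We also classify all MICP representable subsets of $\mathbb Z^n$ up to density zero. Finally, we show that a set of natural numbers with an arbitrary formulation in $d\ge3$ integer variables has at most $\exp(C_dL^{1-2/d})$ distinct blocks of length $L$, and that this bound is optimal up to the constant $C_d$.

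*Key words:* mixed-integer representability; periodicity; factor complexity; geometry of numbers

---

## 1. Introduction

Jeroslow and Lowe [6] showed that rational mixed-integer linear programming (MILP) formulations describe finitely many polytopes repeated along a finitely generated monoid. Lubin, Zadik and Vielma [12] asked how much of this regularity survives under general convex constraints. Their central theorem concerns subsets of the natural numbers: under a rationality condition on the unbounded directions of the formulation, the representable sets are the eventually periodic ones. They also showed that the conclusion fails without that condition.

Later work has gone in several directions. The journal version [11, Theorem 5.1] treats closed rational MICP representable sets whose convex subsets have uniformly bounded diameter. It writes them as finite unions of compact convex sets and periodic sets. This gives one period for each piece, which says little in higher dimensions, since $T\times\mathbb Z$ is periodic for every $T$. Zadik, Lubin and Vielma [17] found representable unions of convex sets with infinitely many shapes. Xu, Wei and Yu [16] recently removed the rationality condition from the characterization of compact representable sets.

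This paper concerns sets of lattice points, and makes three contributions.

1. **Rational formulations in every dimension.** Each piece of a suitable finite decomposition is, asymptotically, a whole lattice coset intersected with a convex set (Theorem 2). The case $n=1$ gives the periodicity theorem of [12]. For $n\ge2$, infinitely many exceptional points are unavoidable (Proposition 1).

2. **Arbitrary formulations in every dimension.** Up to density zero, the representable subsets of $\mathbb Z^n$ are exactly the finite unions of Bohr sets with convex windows, each restricted to a convex cone (Theorem 3).

3. **A sharp substitute for periodicity.** Eventual periodicity means that the number of distinct blocks of length $L$ stays bounded [14]. With $d\ge3$ integer variables and no rationality condition, the largest possible growth is $\exp(\Theta_d(L^{1-2/d}))$ (Theorem 4). This result discards no exceptional points. The same method shows that, for $d\ge2$, exactly $\exp(\Theta_d(L^{(d-1)/(d+1)}))$ subsets of $\{1,\dots,L\}$ can be modeled with $d$ integer variables (Theorem 5).

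Theorem 2 is analogous to the approximation theorem for semigroups of Kaveh and Khovanskii [9], and to the description of integer projections of rational polyhedra by Nguyen and Pak [15]. Theorem 4 contrasts with the polynomial complexity of cut-and-project sets with polytopal windows [7, 10]. Theorem 5 is a version, for projections, of the count of lattice polytopes by Bárány and Vershik [2].

The proofs use several known ideas:

- the splitting of integer variables into congruence classes, from [12];
- slicing along bounded integer directions and shrinking towards a point, as in [16];
- flat directions of fibers, as in Kannan [8];
- the approximation of convex bodies due to Dudley [5] and Bronshtein [4];
- Arnold's parabola construction [1] and the number-field lattices of Meyer [13].

Section 2 gives definitions and tools, and Section 3 states the results. Section 4 proves them, with auxiliary proofs deferred to Section 5. We write $\mathbb N=\{0,1,\dots\}$, and $B$ for the closed Euclidean unit ball. A *lattice coset* is a coset of a subgroup of $\mathbb Z^n$, of any rank. An affine map is *integral* if all its coefficients are integers.

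## 2. Mixed-Integer Convex Representability

**Definition 1.** A closed convex set $M\subseteq\mathbb R^{n+p+d}$ is an *MICP formulation* of
$$S=\{x:\ (x,y,z)\in M\text{ for some }y\in\mathbb R^p,\ z\in\mathbb Z^d\}.$$
Its *relaxed index set* is $C=\operatorname{proj}_z(M)$. For $z\in C$ put $A_z=\{x:(x,y,z)\in M\text{ for some }y\}$. The *MICP dimension* of $S$ is the least $d$ over all its formulations.

### 2.1. Rational MICP

**Definition 2** ([11, 12]). A convex set is *rationally unbounded* if each of its rational affine images $C'$ is bounded or has a nonzero integer recession direction $r$, meaning $C'+\mathbb R_+r\subseteq C'$. Bounded sets are included. A set is *rational MICP representable* if it has a formulation with a rationally unbounded relaxed index set.

Both MICP and rational MICP representability are preserved by finite unions [12, Corollaries 2 and 4]. We call $P$ *periodic* if $P+r\subseteq P$ for a nonzero integer vector $r$. Our starting point is the following result.

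**Theorem 1** ([12, Theorem 6]). *For an infinite $S\subseteq\mathbb N$, rational MICP representability is equivalent to being the union of a finite set and a periodic set. It is also equivalent to being the union of a finite set and a rational MILP representable set.*

### 2.2. Removing continuous variables

The next two lemmas are proved in Section 5. The first adapts an argument from [12, Lemma 17].

**Lemma 1.** *Consider a formulation of $S\subseteq\mathbb Z^n$, and a convex $D\subseteq C$ with an integer point in its relative interior. There is an affine map $\varphi$ such that $A_z=\{\varphi(z)\}$ for all $z\in D$.*

**Lemma 2.**

*(i) If $D$ is the convex hull of a nonempty subset of $\mathbb Z^d$ and $\varphi$ is integral, then $\varphi(D\cap\mathbb Z^d)$ has a formulation with relaxed index set $D$.*

*(ii) Every $S\subseteq\mathbb Z^n$ of MICP dimension at most $d$ is a union of at most $((d+1)!)^d$ sets $\varphi(D\cap\mathbb Z^e)$, with $e\le d$, $D\subseteq\mathbb R^e$ convex and $\varphi$ integral.*

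### 2.3. Classical tools

We use Kronecker's density theorem, Weyl's criterion, Minkowski's second theorem, and the following facts. See [3] for the first two.

- **Flatness.** A nonempty compact convex set in $\mathbb R^k$ without integer points has width at most $\omega_k$ along some primitive integer functional, where $\omega_k$ depends only on $k$.
- **John's theorem.** A convex body in $\mathbb R^m$ has an affine image between $B$ and $mB$.
- **Points and volume.** A finite $X\subseteq\mathbb Z^n$ that lies in no hyperplane satisfies $|X|\le(n+1)!\operatorname{vol}(\operatorname{conv}X)$. To see this, triangulate using all points of $X$.
- **Sign patterns.** In fixed dimension, $N$ affine functions have $(2N)^{O(1)}$ sign patterns. In particular, half-spaces intersect an $N$-point set in $(2N)^{O(1)}$ ways.

## 3. Main Results

### 3.1. Rational representability of subsets of $\mathbb Z^n$

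**Theorem 2.** *Every rational MICP representable $S\subseteq\mathbb Z^n$ is a finite union of sets $P$ with the following properties, where $K=\operatorname{conv}P$ and $\Lambda$ is the smallest lattice coset containing $P$.*

*(i) $K$ is rationally unbounded, and $P$ is a single point or is periodic.*

*(ii) For every $\varepsilon\in(0,1)$ there is $y\in P$ such that*
$$(\varepsilon y+(1-\varepsilon)K)\cap\Lambda\ \subseteq\ P\ \subseteq\ K\cap\Lambda .$$

*(iii) $|P\cap RB|\,/\,|K\cap\Lambda\cap RB|\to1$ as $R\to\infty$.*

If $P\subseteq\mathbb N$ is infinite, then $K$ is a half-line. By (ii), $P$ is an arithmetic progression with finitely many terms removed. This gives the main implication of Theorem 1. Part (i) recovers [11, Theorem 5.1] for subsets of $\mathbb Z^n$.

Call nonempty sets $S,S'\subseteq\mathbb Z^n$ *asymptotically equal* if $|(S\triangle S')\cap RB|=o(|S\cap RB|)$. Call a nonempty $Q$ a *rational convex piece* if $\operatorname{conv}Q$ is rationally unbounded and $Q=\operatorname{conv}(Q)\cap\Lambda$ for a lattice coset $\Lambda$.

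**Corollary 1.** *A subset of $\mathbb Z^n$ is asymptotically equal to a rational MICP representable subset of $\mathbb Z^n$ if and only if it is asymptotically equal to a finite union of rational convex pieces.*

*Proof.* One direction is Theorem 2(i) and (iii). For the other, apply Lemma 2(i) in coordinates on $\Lambda$, and take finite unions. $\square$

For $n\ge2$ the exceptional points can encode any lower-dimensional representable set.

**Proposition 1.** *If $T\subseteq\mathbb Z^{n-1}$ is nonempty and MICP representable, then $(T\times\{0\})\cup(\mathbb Z^{n-1}\times\{1,2,\dots\})$ is rational MICP representable.*

A rational convex piece meets a line in a finite or infinite arithmetic progression. Taking for $T$ the aperiodic set of [12, Example 5], placed on a coordinate axis, we see that Corollary 1 fails for equality up to finite sets when $n\ge2$.

### 3.2. Representability without rationality

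A set $Y\subseteq\mathbb Z^n$ is *null* if $|Y\cap RB|=o(R^n)$. A *Bohr cone* is a set
$$\{x\in Q\cap\mathbb Z^n:\ \Theta x\in W+\mathbb Z^l\},$$
where $Q$ is a closed convex cone, $l\ge0$, $\Theta$ is a real $l\times n$ matrix, and $W\subseteq\mathbb R^l$ is compact and convex.

**Theorem 3.** *Every MICP representable subset of $\mathbb Z^n$ differs by a null set from a finite union of Bohr cones. Conversely, every finite union of Bohr cones is MICP representable.*

### 3.3. Complexity of subsets of the natural numbers

For $S\subseteq\mathbb N$, let $p_S(L)$ be the number of distinct sets $(S-a)\cap\{0,\dots,L-1\}$ with $a\in\mathbb N$. By Theorem 1 and the Morse–Hedlund theorem [14], $S$ is rational MICP representable exactly when $p_S$ is bounded. For arbitrary formulations we have the following sharp bound.

**Theorem 4.** *For every $d\ge3$ there are constants $c_d,C_d>0$ with the following properties.*

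*(a) Every $S\subseteq\mathbb N$ of MICP dimension at most $d$ satisfies $p_S(L)\le\exp(C_dL^{1-2/d})$ for all $L\ge1$.*

*(b) Some $S\subseteq\mathbb N$ of MICP dimension at most $d$ satisfies $p_S(L)\ge\exp(c_dL^{1-2/d})$ for all $L\ge1$.*

The constant $C_d$ depends neither on the constraints nor on the number of continuous variables. If each block may have its own formulation, the exponent is larger.

**Theorem 5.** *For fixed $d\ge2$, the number of subsets of $\{1,\dots,L\}$ with MICP dimension at most $d$ is $\exp(\Theta_d(L^{(d-1)/(d+1)}))$.*

## 4. Proofs of main results

### 4.1. Rational representability of subsets of $\mathbb Z^n$

*Proof of Theorem 2.* Let $C$ be a rationally unbounded relaxed index set for $S$. Apply Definition 2 to successive rational quotients of $C$. This gives independent vectors $r_1,\dots,r_m\in\mathbb Z^d$ such that, with $V_j=\operatorname{span}(r_1,\dots,r_j)$, each $r_j$ is a recession direction of $C+V_{j-1}$, and $C$ is bounded modulo $V_m$. Hence $C\cap\mathbb Z^d$ meets only finitely many cosets of $\sum_j\mathbb Zr_j$. Each of these cosets will give one piece $P$.

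Fix $z_0\in C\cap\mathbb Z^d$ and put
$$D=\Big\{w\in\mathbb R^m:z_0+\sum_jw_jr_j\in C\Big\},\qquad U_j=\operatorname{span}(e_1,\dots,e_j).$$
Then $e_j$ is a recession direction of $D+U_{j-1}$. We claim that
$$F\subseteq D+U_j\text{ finite}\quad\Longrightarrow\quad F+t\subseteq D\text{ for some }t\in U_j\cap\mathbb Z^m.\tag{1}$$
Indeed, $F+se_j\subseteq D+U_{j-1}$ for all large integers $s$, so (1) follows by induction on $j$.

By (1) with $j=m$, the set $D$ contains an integer translate of every cube. By Lemma 1, the $x$-value at $w\in D$ is an affine function $\varphi(w)$. It is integral, because $D$ contains an integer translate of $\{0,1\}^m$. Put $P=\varphi(D\cap\mathbb Z^m)$. Then $\Lambda=\varphi(\mathbb Z^m)$ and $K\subseteq\varphi(D)$, and $K$ contains arbitrarily large balls of $\operatorname{aff}\Lambda$.

(i) Let $\psi$ be a rational affine map on $\mathbb R^n$, and let $\theta$ be the linear part of $\psi\circ\varphi$. If $\theta=0$, then $\psi(P)$ is a point. Otherwise let $j$ be least with $\theta e_j\ne0$. For $w\in D\cap\mathbb Z^m$ we have $w+e_j\in D+U_{j-1}$. By (1), $w+e_j+t\in D\cap\mathbb Z^m$ for some $t$ with $\theta t=0$. Thus $\psi(P)+\theta e_j\subseteq\psi(P)$, and the rational vector $\theta e_j$ is a recession direction of $\psi(K)$. Taking $\psi$ to be the identity gives the assertion about $P$.

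(ii) The kernel of the linear part of $\varphi$ is rational. So there is $\rho$ such that, for each $x\in\Lambda$, every point of $\varphi^{-1}(x)$ is within $\rho$ of an integer point of $\varphi^{-1}(x)$. Choose $w\in\mathbb Z^m$ with $w+(\rho/\varepsilon)B\subseteq D$, and put $y=\varphi(w)$. Suppose that $x=\varepsilon y+(1-\varepsilon)\varphi(w')\in\Lambda$ with $w'\in D$. The ball $\varepsilon w+(1-\varepsilon)w'+\rho B$ lies in $D$ and has its center in $\varphi^{-1}(x)$. Hence $x\in P$.

(iii) Let $s=\dim\operatorname{aff}\Lambda$. The case $s=0$ is trivial. A bounded convex $Y\subseteq\operatorname{aff}\Lambda$ with large inradius $r$ contains $(1+O(1/r))\operatorname{vol}(Y)/\det\Lambda$ points of $\Lambda$. Indeed, the union of their Voronoi cells lies between two dilates of $Y$ with ratios $1\pm O(1/r)$.

Apply this to $K_R=K\cap RB$ and to $\varepsilon y+(1-\varepsilon)K_R$, which lies in $K_R$ for large $R$. By (ii), the lower limit of the ratio in (iii) is at least $(1-\varepsilon)^s$. Now let $\varepsilon\to0$. $\square$

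*Proof of Proposition 1.* Let $M$ be a formulation of $T$. Use integer variables $(w,z,t)$, continuous variables $(x',y,z',s)$, and the closed convex constraints
$$x=(w,t),\qquad(x',y,z')\in M,\qquad|(w,z)-(x',z')|^2\le ts,\qquad s,t\ge0.$$
At $t=0$ these describe $w\in T$. At $t>0$ they leave $(w,z)$ free. The relaxed index set therefore lies between $\{t>0\}$ and $\{t\ge0\}$, so every vector with positive $t$-component is a recession direction. A nonzero rational linear map is nonzero on some such integer vector. Hence the set is rationally unbounded. $\square$

### 4.2. Representability without rationality

*Proof of Theorem 3.* The definition of a Bohr cone is itself a formulation, which gives the converse.

For the direct statement, Lemma 2(ii) reduces us to a nonempty set $\varphi(D\cap\mathbb Z^e)$, and we may assume $D=\operatorname{conv}(D\cap\mathbb Z^e)$. We use induction on $e$. If a nonzero integer functional is bounded on $D$, we split $D\cap\mathbb Z^e$ into its finitely many level sets. So assume there is no such functional. In particular, $D$ has interior points.

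If $\varphi$ is not onto $\mathbb R^n$, the set is null. Otherwise choose unimodular coordinates $(u,w)\in\mathbb R^n\times\mathbb R^k$ in which $\varphi=a+Au$ with $A$ nonsingular. The image of a Bohr cone under $u\mapsto a+Au$ is a Bohr cone up to a null set. To see this, add the condition $A^{-1}x\in A^{-1}a+\mathbb Z^n$, and note that translating a convex cone changes its lattice points by a null set. It therefore suffices to treat $P=\pi(D\cap\mathbb Z^e)$, where $\pi(u,w)=u$.

Let $K=\pi(D)$, and let $Q$ be the recession cone of its closure. Points $u\in K$ satisfy $\operatorname{dist}(u,Q)=o(|u|)$ as $|u|\to\infty$, so $(K\setminus Q)\cap\mathbb Z^n$ is null. We may thus assume that $Q$ has interior points.

*The window.* Let $V$ be the common kernel of the real linear functionals bounded on $D$. Then $D$ lies within bounded distance of $V$. Also $\pi(V)=\mathbb R^n$, since no nonzero functional is bounded on $K$.

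Put $U=\{w:(0,w)\in V\}$, and let $\bar U$ be the smallest rational subspace containing $U$. Choose a linear map $\rho:\mathbb R^k\to\mathbb R^l$ with kernel $\bar U$ and $\rho(\mathbb Z^k)=\mathbb Z^l$. There is a matrix $\Theta$ with $\rho(w)=\Theta u$ for all $(u,w)\in V$. Put
$$\chi(u,w)=\Theta u-\rho(w),\qquad W=\operatorname{cl}\chi(D).$$
Then $W$ is a convex body in $\mathbb R^l$, and $\Theta u\in W+\mathbb Z^l$ for every $u\in P$.

If $\xi^T\Theta$ were integral for a nonzero $\xi\in\mathbb Z^l$, then $\xi^T\chi$ would be a nonzero integer functional bounded on $D$. By Weyl's criterion, the points $\Theta u$ with $u\in\mathbb Z^n$ are therefore equidistributed modulo $\mathbb Z^l$.

*Claim.* Each $c\in\operatorname{int}W$ has a neighborhood $O$ and a point $y$ such that $P$ contains every $u\in(y+Q)\cap\mathbb Z^n$ with $\Theta u\in O+\mathbb Z^l$.

Choose $p\in\operatorname{int}D$ with $\chi(p)=c$. Choose $\delta,b>0$ with $p+3\delta B\subseteq D\subseteq p+V+bB$. By Kronecker's theorem and compactness, there is $R$ with
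$$\bar U\subseteq(U\cap RB)+\tfrac\delta2B+\mathbb Z^k.\tag{2}$$

The orthogonal projection of $D$ onto $V$ has infinite width in every direction of $V$. By compactness of the sphere, the minimum widths of its truncations by growing balls tend to infinity. By John's theorem it contains arbitrarily large balls of $V$.

Fix $\lambda>0$ with $\lambda(b+3\delta)\le\delta$. There is then $v_0\in V$ such that $D$ has a point within $b$ of $p+v_0+v/\lambda$ for each $v\in V\cap2RB$. Combine these points, with weight $\lambda$, with the ball $p+3\delta B$. For $p'=p+\lambda v_0$ this gives
$$p'+(V\cap2RB)+2\delta B\subseteq D.\tag{3}$$

Put $y=\pi(p')\in\operatorname{int}K$, and let $u\in y+Q$. For $0<\eta\le1/2$, the point $y+(u-y)/\eta$ lies in $K$, so it has a lift $p''\in D$. Write $(u,w_u)=(1-\eta)p'+\eta p''$. By (3), the fiber $D_u=\{w:(u,w)\in D\}$ contains $w_u+(U\cap RB)+\delta B$. By (2), $D_u$ meets $\mathbb Z^k$ whenever $\rho(w_u)\in\rho(\frac\delta2B)+\mathbb Z^l$. Moreover,
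$$|\Theta u-\rho(w_u)-c|\le\eta\operatorname{diam}W.$$
Taking $\eta$ small proves the claim with $O=c+\rho(\frac\delta4B)$.

Finally, cover a compact convex $W_0\subseteq\operatorname{int}W$ by finitely many such neighborhoods. The points of the Bohr cone defined by $(Q,\Theta,W)$ that are missing from $P$ then have upper density at most $\operatorname{vol}(W\setminus W_0)$. This can be made arbitrarily small. $\square$

### 4.3. Counting projected patterns

Let $\pi:\mathbb R^d\to\mathbb R^n$ retain the first $n$ coordinates. A polytope $D\subseteq\mathbb R^d$ *lies over* a finite set $X\subseteq\mathbb Z^n$ if $\pi(D)\cap\mathbb Z^n\subseteq X$. Its *pattern* is $\pi(D\cap\mathbb Z^d)$.

Every polytope has *type 0*. A polytope has *type 1 with reach $G$* if it equals $E\cap\{0\le\tau\le1\}$, where $\tau$ is an affine function of $z_1$ and $E$ is a polytope on which $\tau$ takes both values $\pm G$. When $G$ is large such a polytope is nearly a cylinder, and this lowers the exponent in the following count.

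**Proposition 2.** *Let $\sigma\in\{0,1\}$, $d\ge\sigma+2$, $\sigma\le n\le d$ and $\gamma=\frac{d-\sigma-1}{d-\sigma+1}$. There are constants $C,A$, depending only on $\sigma,d,n$, with the following property. If $N\ge1$ and $|X|\le N$, then the polytopes of type $\sigma$ over $X$, with reach $G=(2N)^A$ when $\sigma=1$, have at most $\exp(CN^\gamma)$ patterns.*

We need a form of Dudley's construction [5], proved in Section 5. Let $m\ge1$, let $Y\subseteq[-m,m]^m$ be nonempty, compact and convex, and let $\Omega$ be the boundary of $[-m-1,m+1]^m$. For $q\in\Omega$, let $p(q)$ be the nearest point of $Y$, and let $\nu(q)$ be the unit vector along $q-p(q)$.

For $0<r\le1/2$, let $\Pi(q,r)$ be a box centered at $p(q)$, with half-width $17r^2$ along $\nu(q)$ and half-width $17r$ in $m-1$ orthogonal directions. Its volume is $O(r^{m+1})$.

**Lemma 3.** *Every point of $\partial Y$ has the form $p(q')$, and every point of $[-m,m]^m\setminus Y$ has the form $p(q')+s\nu(q')$, with $q'\in\Omega$ and $s>0$. If $|q-q'|\le r$, then:*

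*(i) $p(q')+16r^2B\subseteq\Pi(q,r)$;*

*(ii) $\langle\nu(q),\,p(q')+s\nu(q')-p(q)\rangle>r^2$ whenever $s>4r^2$.*

*Proof of Proposition 2.* We use induction on $d$ and, for fixed $d$, downward induction on $n$. The case $n=0$ is trivial. Write $K=\pi(D)$, and let $P$ be the pattern. A *cut* of a finite set is its intersection with at most $2d$ open or closed half-spaces. A set of at most $N$ points has $(2N)^{O(1)}$ cuts.

The induction on $d$ enters through the following fact.

> **(H)** Suppose that $X'$ is the intersection of $X$ with a convex set, lies in a hyperplane, and has at most $N'$ points, where $N'\ge1$. Given $X'$, there are $\exp(O(N'^\gamma))$ possibilities for $P\cap X'$.

Indeed, $P\cap X'$ is the pattern of $D\cap\pi^{-1}(\operatorname{conv}X')$, which lies over $X'$. In lattice coordinates on $\operatorname{aff}X'$, this is a polytope of type 0 in dimension $d'\le d-1$. If $d'\ge2$, the induction hypothesis applies with exponent $(d'-1)/(d'+1)\le(d-2)/d\le\gamma$. If $d'\le1$, there are only polynomially many patterns.

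**Step 1: normalization.** By (H), we may assume that $K\cap\mathbb Z^n$ lies in no hyperplane. Put $m=n-\sigma$. We choose affine coordinates $(\tau,u)\in\mathbb R^\sigma\times\mathbb R^m$ on $\mathbb R^n$, depending on $D$. The notion of a cut does not depend on this choice.

For type 0, put $E=D$ and $W=W^-=K$. For type 1, fix a segment in $E$ from $\tau=-G$ to $\tau=G$, and choose $u$ to have a constant value $u_0$ on its projection. Let $W$ be the set of $u$-coordinates of points of $K$, and put $W^-=u_0+(1-2/G)(W-u_0)$. In both cases John's theorem lets us assume $B\subseteq W\subseteq mB$.

We have
$$[0,1]^\sigma\times W^-\subseteq K\subseteq[0,1]^\sigma\times W,\qquad[-1,2]^\sigma\times W^-\subseteq\pi(E).\tag{4}$$
For type 1, the inclusions involving $W^-$ follow by combining a point of $K$ with a point of the segment, the latter with weight $2/G$. In that case we also have $W\subseteq W^-+(4m/G)B$.

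Let $h\in(0,1/8]$ be a constant to be chosen, and put $W[s]=\{u:u+sB\subseteq W\}$. We choose $A$ after $h$, large enough that $W[h/2]\subseteq W^-$. Then $K$ has diameter at most $2n$ and contains a ball of radius $1/2$.

Suppose some ball of radius $h$ has no point of $\mathbb Z^n$. By flatness, $K$ has width $O(1/h)$ along a nonzero integer functional. So $P$ lies in $O(1/h)$ hyperplane cuts of $X$, and (H) gives $\exp(O_h(N^\gamma))$ such patterns.

From now on, assume that every ball of radius $h$ contains a lattice point. The Voronoi cells then have radius at most $h$. Since $K$ contains at most $N$ lattice points, the covolume of $\mathbb Z^n$ in the new coordinates is at least a constant times $1/N$. Let $\operatorname{vol}'$ denote volume in the new coordinates. For every box $Y$,
$$\operatorname{vol}(Y)=O(N\operatorname{vol}'Y),\qquad|Y\cap\mathbb Z^n|=O(N\operatorname{vol}'(Y+hB)),\tag{5}$$
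with constants independent of $h$. Put $X_0=X\cap([0,1]^\sigma\times[-m,m]^m)$. This is a cut of $X$ containing $K\cap\mathbb Z^n$.

**Step 2: the case $n=d$.** Here $P=K\cap\mathbb Z^n$, $m\ge2$ and $\gamma=(m-1)/(m+1)$. Take $h=1/8$, and apply Lemma 3 to $W^-$.

Divide $\Omega$ into $O(1)$ congruent $(m-1)$-dimensional cubes of diameter at most $1/2$. These are the root cells, and have *size* $1/2$. Bisecting the edges of a cell of size $r$ gives $2^{m-1}$ children of size $r/2$.

For a root $Q$ put $X_Q=X_0$. For a child $Q'$ of $Q$, with center $q'$ and size $r'$, put
$$X_{Q'}=X_Q\cap\{u\in\Pi(q',r')\}.$$
Stop subdividing, and call $Q$ a *leaf*, as soon as $X_Q$ lies in a hyperplane. No root is a leaf.

By (5) and the volume bound of Section 2.3, a non-leaf of size $r$ satisfies
$$1\le|X_Q|=O(Nr^{m+1}).\tag{6}$$
Leaves inherit the upper bound from their parents. All sizes are therefore at least $cN^{-1/(m+1)}$ for a constant $c>0$, and the process terminates.

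For a non-leaf $Q$ with center $q$ and size $r$, put
$$Z_Q=X_Q\cap\{\langle\nu(q),u-p(q)\rangle>r^2\}.$$
This set is disjoint from $K$. For type 1 this uses $4m/G\le r^2$, which holds when $A$ is large. We claim that
$$X_0\setminus P=\bigcup_{Q\text{ non-leaf}}Z_Q\ \cup\bigcup_{Q\text{ leaf}}(X_Q\setminus P).\tag{7}$$
A point $x\in X_0\setminus P$ has $u\notin W^-$ by (4), so $u=p(q')+s\nu(q')$ for some $q'\in\Omega$. Follow a chain of cells containing $q'$. Suppose $x\in X_Q$ for a non-leaf $Q$ of size $r$ in the chain. If $s>4r^2$, then $x\in Z_Q$ by Lemma 3(ii). Otherwise $s\le16(r/2)^2$, and $x$ belongs to the set of the next cell by Lemma 3(i). This proves (7).

We now count the data in (7). There are $O(N^\gamma)$ cells of admissible size, so there are $\exp(O(N^\gamma))$ possible forests. By (6), the logarithm of the number of choices for all the cuts is
$$O(\log2N)+\sum_rO\big(r^{1-m}\log(2+Nr^{m+1})\big)=O(N^\gamma),$$
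where $r$ runs over dyadic sizes at least $cN^{-1/(m+1)}$.

By (H) and (6), a leaf of size $r$ allows $\exp(O(N^\gamma r^{m-1}))$ choices of $P\cap X_Q$. The leaves tile $\Omega$, so the sum of their values $r^{m-1}$ is $O(1)$. This finishes the case $n=d$.

**Step 3: $n<d$, and an inner point is missing.** Put $K^-=[0,1]^\sigma\times W[h]$. Suppose that some $x_0\in K^-\cap\mathbb Z^n$ is not in $P$. The fiber of $E$ over $x_0$ is nonempty and has no integer point. It thus has width at most $\omega=\omega_{d-n}$ along a primitive integer functional. After a unimodular change of the last $d-n$ coordinates, this functional is $z_{n+1}$.

Let $\mu=h/(4n)$. For $x\in K$, the point $x^*=x_0+\mu(x_0-x)$ lies in $\pi(E)$ by (4), and $x_0=(\mu x+x^*)/(1+\mu)$. So the fiber over $x_0$ contains a translate of $\mu/(1+\mu)$ times the fiber over $x$. Every fiber of $D$ therefore has $z_{n+1}$-width at most $a=\omega(1+\mu)/\mu$.

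Let $K'$ be the projection of $D$ to the first $n+1$ coordinates, and let $\bar x$ be the center of a ball of radius $1/2$ in $K$. The upper boundary of $K'$ is a concave function on $K$. Let $\ell$ be an affine majorant that touches it at $\bar x$.

For $(x,s)\in K'$, the point $x^\dagger=\bar x-(x-\bar x)/(4n)$ lies in $K$. We have $\bar x=\kappa x+(1-\kappa)x^\dagger$ with $\kappa=1/(4n+1)$. Convexity gives $\ell(\bar x)-a\le\kappa s+(1-\kappa)\ell(x^\dagger)$, so $s\ge\ell(x)-b$ with $b=\lceil a/\kappa\rceil$. Hence, with respect to $n+1$ coordinates, $D$ lies over
$$X'=\{(x,s)\in X_0\times\mathbb Z:\ \lfloor\ell(x)\rfloor-b\le s\le\lfloor\ell(x)\rfloor\},\qquad|X'|\le(b+1)N.$$

We next reduce to polynomially many sets $X'$. Choose a simplex of largest volume with vertices in $X_0$. By (5), the absolute determinant $\Delta$ of its edge vectors is $O(N)$. By Cramer's rule, an affine function with values in $\Delta\mathbb Z$ at its vertices is integral. Subtracting such a function from $z_{n+1}$, we may assume that $\ell$ has values in $[0,\Delta)$ at these vertices.

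By maximality of the simplex, points of $X_0$ have barycentric coordinates in $[-1,1]$. So $|\ell|=O(N)$ on $X_0$. The values $\lfloor\ell(x)\rfloor$ are then determined by the signs of $O(N^2)$ affine functions of the coefficients of $\ell$. This leaves $(2N)^{O(1)}$ choices for $X'$.

These coordinate changes fix the first $n$ coordinates, so they preserve $P$, the type and the reach. For $A$ large, the case $n+1$ applies to each $X'$. Since $P$ is the projection of the pattern over $X'$, this step accounts for $\exp(O_h(N^\gamma))$ patterns.

**Step 4: $n<d$, and $K^-\cap\mathbb Z^n\subseteq P$.** If $m=0$, then $K^-=K$ and $P$ is a cut of $X$, so the proof is complete with $h=1/8$.

Let $m\ge1$. Fix a $\sqrt h$-net $q_1,\dots,q_J$ of $\Omega$, with $J=O(h^{-(m-1)/2})$. Apply Lemma 3 to $W$, and put $\Pi_i=\Pi(q_i,\sqrt h)$. These boxes cover all points within $2h$ of $\partial W$. The rest of $W$ is covered by $O_h(1)$ cubes inside $W[h]$. Thus $P$ is the union of $O_h(1)$ cuts of $X$ and of the sets $P\cap X_i$, where
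$$X_i=X\cap([0,1]^\sigma\times\Pi_i).$$

By (5), each $[0,1]^\sigma\times\Pi_i$ contains at most $\rho N$ lattice points, where $\rho=c_1h^{(m+1)/2}$ and $c_1$ is independent of $h$. It contains at least one, so this step occurs only if $\rho N\ge1$. Since $n<d$, we have $\gamma>(m-1)/(m+1)$. We can therefore fix $h$ so that $\rho\le1/2$ and $J\rho^\gamma\le1/2$.

The set $P\cap X_i$ is the pattern of $D\cap\{u\in\Pi_i\}$, which lies over $X_i$. For type 1 we must check its reach. Take a point of $D$ with $u=p(q_i)$. Combine it with either end of the fixed segment, giving that end the weight $\theta=h/(2m)$. This moves $u$ by at most $h$, so both resulting points lie in $E\cap\{u\in\Pi_i\}$. The reach is thus at least $\theta G-1$. For $A$ large, this is at least $(2\rho N)^A$.

Let $f(N)$ be the logarithm of the largest number of patterns over a set of at most $N$ points. Steps 1, 3 and 4 give
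$$f(N)\le C'N^\gamma+Jf(\rho N),$$
where the last term is absent if $\rho N<1$. Since $J\rho^\gamma\le1/2$, iteration yields $f(N)\le2C'N^\gamma$. $\square$

### 4.4. Complexity of subsets of the natural numbers

*Proof of Theorem 4(a).* We have $p_{S\cup S'}\le p_Sp_{S'}$, so by Lemma 2(ii) it suffices to treat a single piece. A piece with one point is trivial. After a unimodular change, and padding with zero coordinates, any other piece has the form $a+qS'$. Here $q\ge1$, and $S'$ is the set of first coordinates of $D\cap\mathbb Z^d$ for a convex set $D$.

A block of length $L$ of this piece is determined by two things: the position of its first element of $a+q\mathbb Z$, if there is one, and a set $(S'-j)\cap\{0,\dots,L\}$ with $j\in\mathbb Z$. We count these latter sets.

Let $I$ be the interval of first coordinates of $D$. Put $G=(2L+2)^A$, with $A$ from Proposition 2 for $n=\sigma=1$. Suppose $[j-GL,j+GL]\subseteq I$. In $D-je_1$, choose two points with $z_1=\pm GL$, and one integer point over each element of $(S'-j)\cap\{0,\dots,L\}$. Let $E$ be their convex hull.

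Then $E\cap\{0\le z_1/L\le1\}$ has type 1 and reach $G$, lies over $\{0,\dots,L\}$, and has the required pattern. Proposition 2 gives $\exp(O(L^{(d-2)/d}))$ possibilities. Only $O(GL)$ other values of $j$ give a nonempty set, since they lie near an end of $I$. $\square$

*Proof of Theorem 5.* Each piece with more than one point can be written as $a+qS'$ as above, with $1\le a,q\le L$ and $S'\subseteq\{0,\dots,L\}$. The convex hull of one integer lift of each point of $S'$ is a polytope over $\{0,\dots,L\}$ with pattern $S'$. The upper bound follows from Proposition 2 with $\sigma=0$ and $n=1$.

For the lower bound, let $r=\lfloor(L/d)^{1/(d+1)}\rfloor$ with $L$ large. Mixed-radix expansion is an integral affine injection of $\{0,\dots,r-1\}^{d-1}\times\{0,\dots,dr^2-1\}$ into $\{1,\dots,L\}$. This box contains the $r^{d-1}$ points $(v,|v|^2)$, which are in convex position. The convex hulls of their subsets contain distinct sets of lattice points. Lemma 2(i) now gives $2^{r^{d-1}}$ distinct representable sets. $\square$

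*Proof of Theorem 4(b).* We place many copies of a large finite cluster along a tube, with all points in convex position. We then select a different subset in each copy.

**The lattice.** Let $\mathcal O$ be the ring of integers of a totally real field of degree $d$. Let $\Gamma\subseteq\mathbb R^d$ be the image of $q\mathcal O$ under the $d$ real embeddings, where $q>48d$ is a large integer. The product of the coordinates of a nonzero point of $\Gamma$ has absolute value at least $q^d$. This has two consequences for axis-parallel boxes.

- **(L1)** A box of volume $v$ centered at the origin contains at most $2v/q^d$ nonzero points of $\Gamma$. Indeed, if it contains one, then $v\ge q^d$. Cut the box into $\lfloor v/q^d\rfloor+1$ equal slices. Each contains at most one lattice point.
- **(L2)** Every box of sufficiently large volume meets $\Gamma$. Indeed, a diagonal map of determinant one makes the box a cube. The image lattice has the same covolume and no nonzero vector shorter than $q$. Minkowski's second theorem bounds its covering radius uniformly.

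Write points as $(t,y,s)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$. The sum of the coordinates, denoted $\operatorname{Tr}$, is integer-valued on $\Gamma$. It is injective on the lattice points of the tube
$$\mathcal T=\{|y|_\infty\le4,\ |s|\le20d\},$$
because a difference of two points of $\mathcal T$ with equal sums has all coordinates at most $48d<q$ in absolute value.

**One cluster.** Put $g=s-|y|^2$, and let $R\ge2$ be a power of two. For $a\in\frac3R\{0,\dots,R-1\}^{d-2}$, define
$$C_a=\{0\le t\le R^d,\ \ y\in a+[0,1/R]^{d-2},\ \ 0\le g\le R^{-2}\}.$$
Each $C_a$ has volume one. A difference $(t,y,s)$ of two of its points satisfies
$$|t|\le R^d,\qquad|y|_\infty\le1/R,\qquad|s-2\langle a,y\rangle|\le dR^{-2}.\tag{8}$$
Call $a$ *bad* if a nonzero point of $\Gamma$ satisfies (8).

For such a point, let $r$ be the least number $2^i$, with $i\in\mathbb Z$, that is at least $\max(|y|_\infty,R^{-2})$. Then $r\le1/R$ and $|s|\le7dr$. By (L1), there are $O(q^{-d}R^dr^{d-1})$ points with a given $r$.

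Each of them satisfies (8) for a fraction $O(1/(R^2r))$ of the indices $a$. This is trivial if $r=R^{-2}$. Otherwise some $|y_i|$ exceeds $r/2$, and fixing the other coordinates of $a$ leaves $O(1/(Rr))$ of the $R$ values of $a_i$. The fraction of bad indices is therefore
$$O(q^{-d})\sum_{r\le1/R}(Rr)^{d-2}=O(q^{-d}),$$
where we used $d\ge3$. Fix $q$, independently of $R$, so that this fraction is at most $1/2$.

If $a$ is not bad, then $C_a$ injects into $\mathbb R^d/\Gamma$. A uniformly random translate of $\Gamma$ thus meets it with probability $1/\det\Gamma$. Hence some translate of $\Gamma$ contains a set $Z_R$ whose points lie in distinct sets $C_a$, with
$$|Z_R|\ge\frac{R^{d-2}}{2\det\Gamma}.\tag{9}$$

**Copies in convex position.** For each $R$, take $2^{|Z_R|}$ translates of $Z_R$ by vectors $(0,0,\beta)$, with distinct $\beta\in(R^{-2},2R^{-2})$. On these copies $R^{-2}<g<3R^{-2}$. List all copies by increasing $R$ and, for fixed $R$, by decreasing $\beta$.

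For a point $p=(t,y,s)$ of a copy, put
$$f_p(p')=g(p')-g(p)+|y'-y|^2=s'-s-2\langle y,y'-y\rangle .$$
This is an affine function of $p'=(t',y',s')$ that vanishes at $p$. It is positive at every other point $p'$ of the same copy or of an earlier one:

- If $p'$ belongs to a smaller value of $R$, then $g(p')>4R^{-2}>g(p)$.
- If $p'$ and $p$ come from different points of $Z_R$, then $|y'-y|^2\ge4R^{-2}>|g(p')-g(p)|$.
- If they come from the same point of $Z_R$, then $g(p')>g(p)$ by the ordering.

For each $R$, the bounds on $g$ and the last two cases are finitely many strict inequalities that do not involve $t$. They survive small changes in the $(y,s)$-components of the translation vectors, and arbitrary changes in the $t$-components. By (L2), we can therefore move each copy into $\Gamma\cap\mathcal T$, with $t$ as large as we wish. We always take $t\ge48d$, so that $\operatorname{Tr}$ is positive.

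Place the copies in order. After placing one, choose for each of its points $p$ a number $\eta_p>0$ so small that $f_p(p')+\eta_p(t'-t)$ is positive at all other points placed so far. Each $f_p$ is bounded on $\mathcal T$. We can thus place the next copy so far out that all the functions chosen so far are positive on it. As a result, no point of any copy lies in the convex hull of all the other points.

**The set.** For each $R$, assign the $2^{|Z_R|}$ subsets of $Z_R$ bijectively to its copies. Let $T$ be the union, over all copies, of the correspondingly translated subsets, and put
$$S=\operatorname{Tr}(\operatorname{conv}(T)\cap\Gamma)\subseteq\mathbb N.$$
By Lemma 2(i), applied in a basis of $\Gamma$, the set $S$ has MICP dimension at most $d$.

For every copy $Y$, convex position and injectivity of $\operatorname{Tr}$ give $S\cap\operatorname{Tr}(Y)=\operatorname{Tr}(T\cap Y)$. For fixed $R$, the sets $\operatorname{Tr}(Y)$ are translates of one another and have diameter less than $R^d+50d$. The blocks of $S$ of this length that start at their least elements are therefore distinct. Thus
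$$p_S(R^d+50d)\ge2^{|Z_R|}.$$
Since $p_S$ is nondecreasing and $R$ ranges over the powers of two, (9) proves the bound for all large $L$. Decreasing $c_d$ covers the remaining values, because $p_S\ge2$. $\square$

## 5. Other omitted proofs

*Proof of Lemma 1.* Let $z_0$ be an integer point in the relative interior of $D$. The set $A_{z_0}$ is a nonempty convex subset of $\mathbb Z^n$, so it is a singleton. For $z\in D$, write $z_0=\lambda z+(1-\lambda)z'$ with $z'\in D$ and $\lambda\in(0,1)$. Since $\lambda A_z+(1-\lambda)A_{z'}\subseteq A_{z_0}$, the set $A_z$ is a singleton $\{\varphi(z)\}$. The graph of $\varphi$ is convex, so $\varphi$ is affine. $\square$

*Proof of Lemma 2.* (i) Let $D=\operatorname{conv}T$ with $T\subseteq\mathbb Z^d$, and put $E=\operatorname{conv}\{(z,t):z\in T,\ t\ge|z|^2\}$. Then $E$ projects onto $D$. The constraints $x=\varphi(z)$ and $(z,t)\in E$ give the required formulation, provided that $E$ is closed.

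By Carathéodory's theorem, write each term of a convergent sequence in $E$ as $\sum_{i=1}^{d+2}\lambda_i(z_i,t_i)$, with $z_i\in T$ and $t_i\ge|z_i|^2$. Pass to a subsequence on which each $\lambda_i$ converges, and each $z_i$ is constant or tends to infinity. The numbers $\lambda_i|z_i|^2$ are bounded. In the second case, therefore, $\lambda_i\to0$ and $\lambda_iz_i\to0$. The limit $(z,t)$ thus satisfies $z=\sum\lambda_iz_i$ and $t\ge\sum\lambda_i|z_i|^2$, where the sums run over the constant $z_i$ and the limiting weights add to one. So $(z,t)\in E$.

(ii) Split $C\cap\mathbb Z^d$ into congruence classes modulo $(d+1)!$. Let $T$ be a nonempty class, of affine dimension $e$, and put $D=\operatorname{conv}T$. The centroid of $e+1$ affinely independent points of $T$ is an integer point in the relative interior of $D$. Lemma 1 gives an affine map $\varphi$, which is integer-valued on the smallest lattice coset $\Gamma$ containing $T$. Since $\Gamma$ lies in the same congruence class, $D\cap\Gamma=T$. Identifying $\Gamma$ with $\mathbb Z^e$ completes the proof. $\square$

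*Proof of Lemma 3.* For the first assertion, extend an outer normal ray of $Y$ through the given point until it meets $\Omega$.

The maps $q\mapsto p(q)$ and $q\mapsto q-p(q)$ are nonexpansive. Since $|q-p(q)|\ge1$, so is $\nu$. Write $p,\nu,p',\nu'$ for the values at $q$ and $q'$. As $\nu$ and $\nu'$ are outer normals,
$$0\le\langle\nu,p-p'\rangle\le\langle\nu-\nu',p-p'\rangle\le r^2.$$
Together with $|p-p'|\le r$, this gives (i). Also $\langle\nu,\nu'\rangle\ge1-r^2/2\ge1/2$. The left side of (ii) is thus at least $s/2-r^2>r^2$. $\square$

## References

[1] Arnold, V. I. 1980. Statistics of integral convex polygons. *Functional Analysis and Its Applications* **14** 79–81.

[2] Bárány, I., A. M. Vershik. 1992. On the number of convex lattice polytopes. *Geometric and Functional Analysis* **2** 381–393.

[3] Barvinok, A. 2002. *A Course in Convexity*. American Mathematical Society.

[4] Bronshtein, E. M. 1976. ε-entropy of convex sets and functions. *Siberian Mathematical Journal* **17** 393–398.

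[5] Dudley, R. M. 1974. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* **10** 227–236.

[6] Jeroslow, R. G., J. K. Lowe. 1984. Modelling with integer variables. *Mathematical Programming Studies* **22** 167–184.

[7] Julien, A. 2008. Complexity and cohomology for cut and projection tilings. arXiv:0804.0145.

[8] Kannan, R. 1992. Lattice translates of a polytope and the Frobenius problem. *Combinatorica* **12** 161–177.

[9] Kaveh, K., A. G. Khovanskii. 2012. Newton–Okounkov bodies, semigroups of integral points, graded algebras and intersection theory. *Annals of Mathematics* **176** 925–978.

[10] Koivusalo, H., J. J. Walton. 2019. Cut and project sets with polytopal window I: complexity. arXiv:1907.13382.

[11] Lubin, M., J. P. Vielma, I. Zadik. 2022. Mixed-integer convex representability. *Mathematics of Operations Research* **47** 720–749.

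[12] Lubin, M., I. Zadik, J. P. Vielma. 2017. Regularity in mixed-integer convex representability. arXiv:1706.05135v1.

[13] Meyer, Y. 1972. *Algebraic Numbers and Harmonic Analysis*. North-Holland.

[14] Morse, M., G. A. Hedlund. 1938. Symbolic dynamics. *American Journal of Mathematics* **60** 815–866.

[15] Nguyen, D., I. Pak. 2016. Enumerating projections of integer points in unbounded polyhedra. arXiv:1612.08030.

[16] Xu, T., L. Wei, K. Yu. 2026. A characterization of compact mixed-integer convex representable sets. arXiv:2612.03152.

[17] Zadik, I., M. Lubin, J. P. Vielma. 2024. Shapes and recession cones in mixed-integer convex representability. *Mathematical Programming* **204** 739–752.
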